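# Counterfactual Survival from One Binary Proxy of a Light-Tailed Scalar Frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a censored event time whose hazard is an unknown baseline multiplied by a function of an unobserved confounder, the *frailty*. For a single event time, the classical way to separate these two factors uses a covariate independent of the frailty. We show that independence is unnecessary. Suppose the frailty is bounded away from zero and has lighter than Poisson tails. Then any binary variable associated with it arbitrarily near its lowest value determines both factors up to scale, from any follow-up window. The Poisson threshold is exact.

Together with a version for bounded frailties, this yields identification of counterfactual survival curves from one binary proxy, under positivity and independent censoring. The confounder must be scalar, and both the frailty and the proxy's success probability must be one-to-one in it. The confounder may be continuous, and the hazard ratio may vary with time and with the confounder. No bridge function, completeness condition or known error mechanism is needed.

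For binary treatments, a minimum-distance estimator is uniformly consistent over a bounded, bi-Lipschitz class, on which every estimator has worst-case error of order at least $(\log n)^{-2}$. It is root-$n$ consistent for generic confounders with a known finite number of values.

## 1 Introduction

Observational studies of survival are often confounded by unrecorded differences in health. Proximal causal inference addresses this with two proxies of the confounder and a *bridge function* that solves an integral equation [2, 3]. The method requires the proxies to be as rich as the confounder. A binary proxy can be complete only for a confounder with at most two values.

Meng et al. [1] carried the bridge into a proportional hazards model and coupled it with a generative model of the confounder. Their error bound assumes a bounded confounder, and their analysis of the Framingham data uses a scalar one. They give no identification result for the survival model. They also name two limitations: the assumptions are hard to verify, and covariates are hard to divide into two sets of proxies.

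Their construction raises the question of what a proportional hazards model with a bounded latent variable identifies on its own. The obstacle is the baseline hazard. A falling observed hazard may reflect either a falling baseline or the early loss of frail subjects. The classical way to tell these apart needs a covariate independent of the frailty [13], and neither a confounded treatment nor a proxy has that property.

We show that a light-tailed frailty removes this obstacle. Plot the survival curves of two subgroups against each other. The baseline only changes the speed at which the resulting plane curve is traced. Outside a degenerate case, this curve admits only one parametrization by Laplace transforms of light-tailed laws, up to scale.

**In summary:**

1. We prove that the baseline hazard and the frailty law are identified without an exogenous covariate, under a tail condition and a nondegeneracy condition. We also locate the exact tail threshold (Section 4).
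2. We identify counterfactual survival curves without a bridge, under positivity and independent censoring (Section 5).
   - (a) One binary proxy suffices for a scalar confounder with one-to-one links and a light-tailed frailty. No constant hazard ratio is assumed.
   - (b) A second binary proxy allows the first to affect the outcome directly, which covers the full graph of [1].
   - (c) If a bounded frailty is shared by the treatment arms, the confounder may have any dimension and no split into proxies is needed, provided two observable curves are not polynomially related.
3. We give an estimator with the guarantees stated in the abstract, and a logarithmic lower bound (Section 6).

## 2 Related Work

Proximal methods for censored outcomes have relied on bridge functions [4, 5], on additive hazards with a location-shift confounder [6], or on a Cox model with rare events [7]. Results for a single proxy assume a known error mechanism [8, 9], a proxy of the potential outcome itself [10], or an outcome that is a deterministic function of treatment and confounder [11]. For random outcomes, Xu and Gretton [11] give a bias bound and leave further analysis open. In our setting the outcome is random, the error mechanism is unknown, and the proxy has two values. We borrow from [8, 12] the idea of matching latent states across arms through the law of a proxy.

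In the mixed proportional hazards model, Elbers and Ridder [13] and Heckman and Singer [14] obtain identification from covariates independent of the frailty. Honoré [15] removes independence by using several spells per subject. Liu [16] describes what remains unidentified in a single group. To our knowledge, identification from one spell and one arbitrarily dependent binary covariate is new.

Our proof uses classical function theory. Factoring two parametrizations of a curve through one Riemann surface is related to work on common right factors by Eremenko and Rubel [17] and Beardon and Ng [18]. Gassiat, Le Corff and Lehéricy [19] use the growth of entire transforms for a different identification problem, deconvolution with unknown noise.

## 3 Background on Proxies and Proportional Frailty

As in [1], $X$ is the treatment, $U$ the unobserved confounder, and $W$ and $Z$ the outcome and treatment proxies. The treatment may be discrete or continuous. For an event time $T$ and a censoring time $C$, we observe $Y=\min(T,C)$ and $E=1\{T\le C\}$.

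Fix a window $[0,\tau]$. A *baseline* is a continuous nondecreasing function $\Lambda:[0,\tau]\to[0,\infty)$ with $\Lambda(0)=0<\Lambda(\tau)$. A positive random variable $V$ is *sub-Poisson* if
$$\mathbb E e^{rV}<\infty\ \text{ for all } r,\qquad \log\log \mathbb E e^{rV}=o(r)\ \text{ as } r\to\infty .$$
Bounded and sub-Gaussian variables qualify. All functions below are Borel. Except in Corollary 1, $U$ takes values in a Borel subset of $\mathbb R$.

**Assumption 1 (A1)** (Latent Ignorability and Positivity). $(U,W)$ is a valid adjustment set for the effect of $X$ on $T$. For each $x$, the law of $U$ given $X=x$ has the same null sets as the law of $U$.

**Assumption 2 (A2)** (Binary Negative Control Outcome). $W\in\{0,1\}$ and $W\perp (X,Z)\mid U$. The function $\omega(u)=P(W=1\mid U=u)$ is one-to-one, with values in $(0,1)$.

**Assumption 3 (A3)** (Independent Censoring). $C\perp T\mid (X,Z,W)$ and $P(C\ge\tau\mid X,Z,W)>0$.

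**Assumption 4 (A4)** (Proportional Frailty). There are baselines $\Lambda_{xw}$ and positive one-to-one functions $v_{xw}$ such that
$$P(T>t\mid X=x,Z,W=w,U=u)=\exp\{-\Lambda_{xw}(t)\,v_{xw}(u)\},\qquad t\le\tau .$$

**Assumption 5 (A5)** (Light Tails). For each $(x,w)$, the law of $v_{xw}(U)$ given $X=x$ is either bounded, or else sub-Poisson, bounded away from zero and free of atoms.

None of these functions or bounds is known. A4 requires only that the confounder act proportionally within each stratum. The hazard ratio between two treatments is an unrestricted function of time multiplied by a function of $u$. The target is
$$\psi_x(t):=P(T>t\mid do(X=x))=\mathbb E\exp\{-\Lambda_{xW}(t)\,v_{xW}(U)\}. \tag{1}$$

A quantity is *identified* if it agrees across any two models that satisfy the stated assumptions and have the same observed law. Statements indexed by $x$ hold for almost every $x$.

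## 4 Implied Rigidity of the Baseline Hazard

We first set the treatment aside. Let $D$ be any binary variable, and put
$$S(t)=P(T>t),\qquad S_1(t)=P(T>t,\,D=1).$$
A *frailty representation* of $(S,S_1)$ consists of a baseline $\Lambda$, a random variable $V>0$, and a function $p$ with values in $[0,1]$, such that on $[0,\tau]$
$$S=f\circ\Lambda,\quad S_1=g\circ\Lambda,\qquad f(s)=\mathbb E e^{-sV},\quad g(s)=\mathbb E[p(V)e^{-sV}]. \tag{2}$$
Here $p(v)$ stands for $P(D=1\mid V=v)$, so the dependence between $D$ and $V$ is unrestricted.

Two representations are *equivalent* if, for some $c>0$, $\Lambda=c\tilde\Lambda$ and $(\tilde V,\tilde p(\tilde V))$ has the law of $(cV,p(V))$.

**Theorem 1** (Rigidity). *Two frailty representations of the same pair $(S,S_1)$ are equivalent in each of the following cases.*

- *(a) Both frailties are sub-Poisson. In at least one representation, the lower endpoint $a$ of the support of $V$ is positive, and there is no $\delta>0$ for which $p(V)$ is almost surely constant on $\{V\le a+\delta\}$.*
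- *(b) Both frailties are bounded, and in each representation $p$ is one-to-one on a set that contains $V$ almost surely.*
- *(c) Both frailties are bounded, and no nonzero polynomial vanishes at $(S(t),S_1(t))$ for all $t\le\tau$.*

The proof is in Appendix A. Two representations give two entire parametrizations of one complex curve, and by uniformization both factor through a common one. A growth estimate shows that the inner factors are affine unless the curve continues analytically through its endpoint $(0,0)$. Each case of the theorem then disposes of that exception.

**Proposition 1** (Sharpness).

- *(i) For every bounded representation and every $\epsilon>0$, there is an inequivalent representation of the same pair with $\log\log\mathbb E e^{r\tilde V}\le\epsilon r+O(1)$.*
- *(ii) The condition $a>0$ in (a), the one-to-one condition in (b), and the polynomial condition in (c) cannot be dropped.*

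Thus $o(r)$ cannot be weakened to $\epsilon r$ in the definition of sub-Poisson. Once Poisson tails are admitted, no bounded model is identified. The proof is in Appendix C.

## 5 Counterfactual Survival without a Bridge Function

**Theorem 2** (One Binary Proxy). *Assume A1–A5 with $Z$ absent and with no direct effect of $W$, so that $\Lambda_{xw}=\Lambda_x$ and $v_{xw}=v_x$. The law of $(X,W,Y,E)$ identifies:*

- *the joint law of $(\omega(U),X)$;*
- *the individual cumulative hazard $\Lambda_x(t)v_x(U)$, as a function of $\omega(U)$ and $t\le\tau$;*
- *the curve $\psi_x$ on $[0,\tau]$.*

This result lies outside the bridge framework once $U$ takes three or more values. For any function $b$, the quantity $\mathbb E[b(W,x)\mid U]$ lies in the span of $1$ and $\omega(U)$. The functions $e^{-\Lambda_x(t)v_x(U)}$, $t\le \tau$, span a space of dimension at least three. Hence no family of bridges reproduces the latent survival curves. Completeness of a binary proxy fails by the same dimension count.

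The graph in [1] also permits the edges $W\to T$ and $Z\to X$. Both are allowed in the next result.

**Theorem 3** (Two Binary Proxies). *Assume A1–A5. Suppose $Z$ is binary and $u\mapsto P(Z=1\mid U=u,X=x)$ is one-to-one for each $x$. The law of $(X,Z,W,Y,E)$ identifies the law of $(\omega(U),X)$, each $\Lambda_{xw}(t)v_{xw}(U)$ as a function of $\omega(U)$ and $t\le\tau$, and $\psi_x$ on $[0,\tau]$.*

When the arms share a frailty, neither a scalar confounder nor a negative control is required.

**Corollary 1** (Confounder of Any Dimension). *Let $U$ be a valid adjustment set of any dimension that includes the measured covariates and satisfies the positivity condition in A1. Let $D$ be any binary function of the measured covariates, and let A3 hold given $(X,D)$. Suppose that*
$$P(T>t\mid X=x,U=u)=\exp\{-\Lambda_x(t)v(u)\},\qquad t\le\tau,$$
*with baselines $\Lambda_x$ and a positive bounded function $v$. If, in each arm, $P(T>t\mid X=x)$ and $P(T>t,D=1\mid X=x)$ satisfy no polynomial relation on $[0,\tau]$, then $\psi_x$ is identified on $[0,\tau]$. The baselines $\Lambda_x$ are identified up to one common constant.*

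In particular, an arbitrary time-varying hazard ratio is identified, even when $D$ affects both treatment and outcome. The polynomial condition involves only the observed law.

A tail restriction is also needed for the causal conclusion itself.

**Proposition 2.** *Without A5, Theorem 2 is false. One observed law is compatible with gamma-frailty models having any constant hazard ratio in $(0,1)$, and these models have different curves $\psi_1$.*

These results are proved in Appendices B and C.

## 6 Learning Setup

Take the setting of Theorem 2 with binary $X$, and relabel the confounder so that $\omega(u)=u$. Fix $\Gamma\ge8$ and $0<\eta\le1/7$. Let $\mathcal K$ be the class of models in which:

- $U\in[\eta,1-\eta]$, $P(X=x\mid U)\ge\eta$, and $P(C\ge\tau\mid X,W)\ge\eta$;
- $\Lambda_x(\tau)$ and all values of $v_x$ lie in $[1/\Gamma,\Gamma]$;
- $|u-u'|/\Gamma\le|v_x(u)-v_x(u')|\le\Gamma|u-u'|$ on $[\eta,1-\eta]$.

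Each model implies curves $J_{xw}(t)=P(T>t,X=x,W=w)$. Given $n$ independent observations, let $\hat J_{xw}$ be the frequency of the stratum $(x,w)$ multiplied by its Kaplan–Meier curve. Choose, measurably, a model in $\mathcal K$ that minimizes
$$\mathcal L=\max_{x,w}\,\sup_{t\le\tau}|\hat J_{xw}(t)-J_{xw}(t)|$$
to within $1/n$. Let $\hat\psi_x$ be its value of (1).

**Theorem 4** (Estimation).

- *(i) $\max_x\sup_{t\le\tau}|\hat\psi_x(t)-\psi_x(t)|\to0$ in probability, uniformly over $\mathcal K$.*
- *(ii) Suppose the true model lies in $\mathcal K$ and $U$ takes exactly $K$ values $u_1,\dots,u_K$. Suppose that in each arm the sums $v_x(u_j)+v_x(u_k)$, $j\le k$, are distinct. If the minimization is restricted to confounders with at most $K$ values, the error in (i) is $O_P(n^{-1/2})$.*
- *(iii) There is $c_0>0$ such that, for all large $n$, every estimator of $\psi_1(\tau)$ errs by at least $c_0(\log n)^{-2}$ with probability at least $1/3$ under some model in $\mathcal K$.*

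The condition on sums in (ii) excludes only a Lebesgue-null set of frailty values. The number $K$ is arbitrary, although the proxy is binary. The proof is in Appendix D.

## 7 Conclusions

Light tails can replace exogeneity in separating frailty from the baseline hazard, and they can do so exactly up to the Poisson threshold. Follow-up time then reveals the distribution of the frailty within each arm. The proxy is needed to fix the time scale and to match subjects across arms. For a scalar confounder with one-to-one links, one binary variable does both.

**Limitations.** The results depend on exact proportionality in A4 and on analytic continuation. They exclude gamma and log-normal frailties. Theorem 4(iii) shows that nonparametric estimation is slow, and we prove no matching upper rate. The rate in Theorem 4(ii) is pointwise. We do not study computation or report experiments, and our results do not establish consistency of the partial-likelihood estimator of [1].

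## Summary of Appendix Content

- **Appendix A:** proof of Theorem 1.
- **Appendix B:** proofs of Theorems 2 and 3 and Corollary 1.
- **Appendix C:** proofs of Propositions 1 and 2.
- **Appendix D:** proof of Theorem 4.

## A Proof of Theorem 1

Write $H=\{s:\operatorname{Re}s>0\}$ and $M(r,h)=\max_{|s|=r}|h(s)|$. An entire function has *minimal type* if $\log^+M(r,h)=o(r)$.

For a sub-Poisson frailty, $f$ and $g$ in (2) are entire, $|f|\le1$ on $\overline H$, and $M(r,f)=f(-r)$. On the real line $f'<0$, and $f$ maps $\mathbb R$ onto $(0,\infty)$.

### A.1 Classical facts

**(F1)** (Analytic configurations [20, Ch. I].) There are a Riemann surface $\mathcal R$, not connected, and a holomorphic map $\Pi:\mathcal R\to\mathbb C^2$ with the following property. Every holomorphic map from a plane domain to $\mathbb C^2$ with nonconstant first coordinate equals $\Pi\circ\ell$ for exactly one holomorphic map $\ell$ into $\mathcal R$.

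The points of $\mathcal R$ are branches of analytic curves. These are injective holomorphic germs $(\mathbb C,0)\to\mathbb C^2$ with nonconstant first coordinate, taken up to change of parameter. The parameter serves as a chart, $\Pi$ gives the center of the branch, and $\ell(s)$ is the branch traced near $s$.

**(F2)** (Pólya [21].) There is $c_1>0$ such that $M(r,F\circ h)\ge M(c_1M(r/2,h),F)$ for all entire $F,h$ with $h(0)=0$.

**(F3)** (Wiman's theorem, in the form given in [22].) If $F$ is entire and nonconstant and $\min_{|\zeta|=\rho}|F(\zeta)|$ is bounded in $\rho$, then $\liminf_{\rho\to\infty}\rho^{-1/2}\log M(\rho,F)>0$.

**(F4)** ([23, §6.2].) An entire function of minimal type that is bounded on a line is constant.

### A.2 Three lemmas

**Lemma 1** (Common Factorization). *Take two sub-Poisson representations of $(S,S_1)$, and let $\Phi=f^{-1}\circ\tilde f$ on $\mathbb R$. Then $\Phi$ is an increasing bijection of $\mathbb R$, $\Phi(0)=0$, and $\Lambda=\Phi\circ\tilde\Lambda$. Moreover, there are entire functions $F,G,h,\tilde h$ with*
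$$(f,g)=(F,G)\circ h,\qquad(\tilde f,\tilde g)=(F,G)\circ\tilde h,\qquad h\circ\Phi=\tilde h\ \text{ on }\mathbb R. \tag{3}$$

*Proof.* The first claims follow from the properties of $f$ and $\tilde f$ and from (2).

Since $f'\ne0$ on $\mathbb R$, $\Phi$ extends holomorphically to a connected neighborhood $\Omega$ of $\mathbb R$. By (2), $(f,g)\circ\Phi=(\tilde f,\tilde g)$ on the interval $[0,\tilde\Lambda(\tau)]$, and hence on $\Omega$.

Let $\ell,\tilde\ell:\mathbb C\to\mathcal R$ be the lifts of $(f,g)$ and $(\tilde f,\tilde g)$ given by (F1). Uniqueness gives $\ell\circ\Phi=\tilde\ell$ on $\Omega$. Both lifts therefore take values in one component $R$ of $\mathcal R$.

By uniformization, the universal cover of $R$ is the sphere, the disc or the plane. It is not the sphere, because the first coordinate of $\Pi$ is a nonconstant holomorphic function on $R$. It is not the disc, because $\ell$ would then lift to a bounded nonconstant entire function. So there is a covering map $q:\mathbb C\to R$.

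Lift $\ell$ and $\tilde\ell$ through $q$ to entire functions $h$ and $\tilde h$ with $h(0)=\tilde h(0)$. Uniqueness of lifts gives $h\circ\Phi=\tilde h$ on $\Omega$. Set $(F,G)=\Pi\circ q$. ∎

**Lemma 2** (Affine Inner Factor). *Let $f(s)=\mathbb Ee^{-sV}$ with $V>0$ sub-Poisson, and let $f=F\circ h$ with $F,h$ entire. Then $h$ is affine if either*

- *(i) $h$ is unbounded on $[0,\infty)$, or*
- *(ii) $V$ is bounded and $F$ is not a polynomial.*

*Proof.* Both $F$ and $h$ are nonconstant. After a translation we may assume $h(0)=0$.

*Step 1: $h$ has minimal type.* In case (i), the curve $h([0,\infty))$ meets every circle centered at $0$, and $|F|\le1$ on this curve. By (F2) and (F3), there is $c_2>0$ such that
$$\log f(-r)\ge c_2M(r/2,h)^{1/2}\quad\text{for large }r.$$
Hence $\log M(r/2,h)\le2\log\log f(-r)+O(1)=o(r)$.

In case (ii), $\log f(-r)=O(r)$, while $\log M(\rho,F)/\log\rho\to\infty$. So (F2) again gives $\log M(r/2,h)=o(r)$.

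*Step 2: $h$ is a polynomial.* Let $\Omega_0$ be the component of $\{|F|<2\}$ that contains $h(H)$. It is simply connected by the maximum principle, and it is not $\mathbb C$ by Liouville's theorem. Let $\chi$ map the unit disc conformally onto $\Omega_0$, with $\chi(0)=h(1)$.

For $s\in H$, Schwarz's lemma gives $|\chi^{-1}(h(s))|\le\varrho:=|s-1|/|s+1|$. Koebe's growth theorem then gives
$$|h(s)-h(1)|\le|\chi'(0)|\,(1-\varrho)^{-2}.$$
For $s=1+iy$ we have $1-\varrho\ge2/(4+y^2)$, so $h(1+iy)=O(1+y^4)$.

Subtract from $h$ its cubic Taylor polynomial at $1$, and divide by $(s-1)^4$. The result is entire, of minimal type, and bounded on the line $\operatorname{Re}s=1$. By (F4) it is constant.

*Step 3: $h$ has degree one.* Suppose its degree is $d\ge2$. As $r\to\infty$, the roots of $h(s)=h(-r)$ have the form $s=-r(\xi+o(1))$, where $\xi$ runs over the $d$-th roots of unity. Some $\xi$ has negative real part, so one root lies in $H$ for large $r$. At that root, $1<f(-r)=|f(s)|\le1$, a contradiction. ∎

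**Lemma 3** (Support). *Let $\nu$ be a finite signed measure on $[0,\infty)$, and let $\alpha>0$.*

- *(i) If $\int e^{-sv}d\nu=O(e^{-\alpha s})$ as real $s\to\infty$, then $\nu$ vanishes on $[0,\alpha)$.*
- *(ii) If $\nu$ is supported in $[0,b]$ and $\int e^{rv}d\nu=O(e^{(b-\alpha)r})$ as $r\to\infty$, then $\nu$ vanishes on $(b-\alpha,b]$.*

*Proof.* This is standard. For (i), the function $A(s)=\int_{[0,\alpha)}e^{s(\alpha-v)}d\nu$ is entire of exponential type. It is bounded on the closed left half-plane and, by hypothesis, on the positive real axis. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $A$ is bounded, hence constant. Since $A(s)\to0$ as $s\to-\infty$, we get $A=0$. Uniqueness of Laplace transforms gives (i). Part (ii) follows by the reflection $v\mapsto b-v$. ∎

### A.3 Completion of the proof

Apply Lemma 1. It suffices to show that $\Phi(s)=cs$ for some $c>0$. In that case $\Lambda=c\tilde\Lambda$, $\tilde f(s)=f(cs)$ and $\tilde g(s)=g(cs)$, and uniqueness of Laplace transforms gives equivalence. By (3), $\Phi$ has this form whenever both $h$ and $\tilde h$ are affine.

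**Case (a).** Label the representations so that the first satisfies the endpoint condition. If $h$ is unbounded on $[0,\infty)$, then so is $\tilde h=h\circ\Phi$, and both are affine by Lemma 2(i).

Suppose instead that $h$ is bounded on $[0,\infty)$. Its set of limit points as $s\to\infty$ is nonempty and connected. Since $F(h(s))=f(s)\to0$, this set lies in the discrete zero set of $F$. Hence $h(s)\to\zeta_0$, where $F$ has a zero of some order $m\ge1$.

The meromorphic function $G/F$ takes values in $[0,1]$ along $h(s)$. It therefore has no pole at $\zeta_0$, and its value $p_0$ there is real. Near $\zeta_0$,
$$G-p_0F=O(|F|\,|\zeta-\zeta_0|)=O(|F|^{1+1/m}).$$
Since $f(s)\le e^{-as}$ for $s\ge0$, it follows that
$$\mathbb E[(p(V)-p_0)e^{-sV}]=O(e^{-a(1+1/m)s}).$$
By Lemma 3(i), $p(V)=p_0$ almost surely on $\{V<a+a/m\}$. This contradicts the hypothesis.

**Case (c).** If $F$ is not a polynomial, Lemma 2(ii) makes $h$ and $\tilde h$ affine. The same holds if $F+G$ is not a polynomial. Indeed, after division by $1+S_1(0)$, both $f+g$ and $\tilde f+\tilde g$ are Laplace transforms of bounded positive variables.

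Otherwise $F$ and $G$ are both polynomials. Two polynomials in one variable are algebraically dependent, so $S$ and $S_1$ satisfy a polynomial relation. This is excluded in (c).

**Case (b).** By the argument for (c), we may assume that $F$ and $G$ are polynomials. Let $d=\deg F\ge1$, let $b$ be the upper endpoint of the support of $V$, and put $\beta=b/d$.

As $r\to\infty$, we have $|h(-r)|\to\infty$ and $|h(-r)|=O(e^{\beta r})$. Since $0\le g\le f$ on $\mathbb R$, $\deg G\le d$. With $p_0=\lim_{r\to\infty}g(-r)/f(-r)$, the polynomial $G-p_0F$ has degree at most $d-1$. Thus
$$\mathbb E[(p(V)-p_0)e^{rV}]=O(e^{(b-\beta)r}).$$
By Lemma 3(ii), $p(V)=p_0$ almost surely on $\{V>b-\beta\}$. Because $p$ is one-to-one, the law of $V$ on $(b-\beta,b]$ is a single atom at $b$, of mass $m_b>0$. Hence, uniformly on $\operatorname{Re}s\le0$,
$$f(s)=m_be^{-bs}\{1+O(e^{\beta\operatorname{Re}s})\}.$$

Let $F_d$ be the leading coefficient of $F$. On a half-plane $\operatorname{Re}s\le-r_0$ with $r_0$ large, $|h(s)|$ is comparable to $e^{-\beta\operatorname{Re}s}$, and
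$$(e^{\beta s}h(s))^d=(m_b/F_d)\{1+O(e^{\beta\operatorname{Re}s})\}.$$
The half-plane is connected, so $e^{\beta s}h(s)=\kappa+O(e^{\beta\operatorname{Re}s})$ for one fixed $d$-th root $\kappa$ of $m_b/F_d$. Thus $h(s)-\kappa e^{-\beta s}$ is bounded there.

On $\operatorname{Re}s\ge-r_0$, both $f$ and $e^{-\beta s}$ are bounded. So is $h$, because $F$ is a nonconstant polynomial. Liouville's theorem now gives $h(s)=\kappa_0+\kappa e^{-\beta s}$.

In the same way, $\tilde h(s)=\tilde\kappa_0+\tilde\kappa e^{-\tilde\beta s}$. Letting $s\to\infty$ in $h\circ\Phi=\tilde h$ gives $\kappa_0=\tilde\kappa_0$, and setting $s=0$ gives $\kappa=\tilde\kappa$. Therefore $\Phi(s)=(\tilde\beta/\beta)s$. ∎

## B Proofs of Theorems 2 and 3 and Corollary 1

Under A3, the product-limit formula recovers $P(T>t\mid X,Z,W)$ on $[0,\tau]$ from the observed law. A one-to-one Borel map has a Borel inverse on its range. In Theorems 2 and 3 we may therefore relabel $U$ as $\omega(U)$, so that
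$$P(W=1\mid U,X,Z)=U. \tag{4}$$
Take two models with the same observed law, and mark the second with tildes. Fix $x$ outside the null set on which their conditional observed laws differ.

### B.1 Proof of Theorem 2

Given $X=x$, the pair $(T,W)$ has a frailty representation with baseline $\Lambda_x$, frailty $V=v_x(U)$, and $p=v_x^{-1}$. The function $p$ is one-to-one, and $p(V)=U$.

If both frailties are bounded, Theorem 1(b) applies. Otherwise, by A5, one of them has no atoms and has a positive lower endpoint $a$. Its law gives positive mass to every interval $[a,a+\delta]$, so the one-to-one function $p$ is not almost surely constant there. Theorem 1(a) then applies.

In either case there is $c_x>0$ such that $\Lambda_x=c_x\tilde\Lambda_x$ and, given $X=x$,
$$(\tilde v_x(\tilde U),\tilde U)\overset d=(c_xv_x(U),U).$$
So $U$ and $\tilde U$ have the same conditional law, and $\tilde v_x=c_xv_x$ almost everywhere for that law. Integrating over $x$ shows that $(U,X)$ and $(\tilde U,X)$ have the same law.

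By positivity, $\tilde\Lambda_x\tilde v_x=\Lambda_xv_x$ almost everywhere for the marginal law of $U$ as well. Equation (1) gives $\tilde\psi_x=\psi_x$. ∎

### B.2 Proof of Theorem 3

Put $\zeta_x(u)=P(Z=1\mid U=u,X=x)$ and $Q=\zeta_x(U)$. By A2, $P(Z=1\mid U,X=x,W=w)=Q$ for both values of $w$.

The law of $U$ given $(X,W)=(x,w)$ has a positive bounded density with respect to its law given $X=x$. So A5 also holds in this stratum. There, $(T,Z)$ has a frailty representation with $V=v_{xw}(U)$ and the one-to-one function $p=\zeta_x\circ v_{xw}^{-1}$.

As in B.1, Theorem 1 shows that the two models agree on the law of $Q$ in this stratum. They also agree on $\Lambda_{xw}(t)v_{xw}(U)$ as a function of $Q$.

Since $P(W=w\mid X=x)$ is observed, the models agree on the law of $(Q,W)$ given $X=x$. Because $\zeta_x$ is one-to-one, (4) gives $U=P(W=1\mid Q,X=x)$. Hence they agree on the law of $(Q,U)$ given $X=x$, and $\tilde\zeta_x=\zeta_x$ almost everywhere.

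The models therefore agree on the law of $(U,X)$ and, by positivity, on each $\Lambda_{xw}v_{xw}$ almost everywhere. By (1) and (4), they agree on
$$\psi_x(t)=\mathbb E\big[Ue^{-\Lambda_{x1}(t)v_{x1}(U)}+(1-U)e^{-\Lambda_{x0}(t)v_{x0}(U)}\big].\qquad∎$$

### B.3 Proof of Corollary 1

Rescale each model so that $V=v(U)$ has essential supremum $1$. By positivity, this remains its essential supremum given $X=x$.

In arm $x$, the pair $(T,D)$ has a bounded frailty representation with $p(v)=P(D=1\mid V=v,X=x)$. Theorem 1(c) makes the two representations equivalent, and their common upper endpoint forces $c=1$. So $\Lambda_x$ and the law of $V$ given $X=x$ are identified. Integrating over $x$ identifies the law of $V$, and hence $\psi_x(t)=\mathbb Ee^{-\Lambda_x(t)V}$. ∎

## C Proofs of Propositions 1 and 2

**Proposition 1(i).** Let $V\le b$. Given $V$, let $N$ be Poisson with mean $V$. Put $\tilde V=V+\epsilon N$ and $\tilde p(\tilde V)=\mathbb E[p(V)\mid\tilde V]$. Then
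$$(\tilde f,\tilde g)=(f,g)\circ\Phi,\qquad \Phi(s)=s+1-e^{-\epsilon s}.$$
Thus $\tilde\Lambda=\Phi^{-1}\circ\Lambda$ gives a representation of the same pair. It is inequivalent because $\tilde V$ is unbounded. Finally, $\log\mathbb Ee^{r\tilde V}\le b(r+e^{\epsilon r})$ for $r\ge0$.

**Proposition 1(ii).** Let $P(D=1)=1/2$ and $P(T>t\mid D=d)=e^{-(1+d)t}$. Let $A_1,A_2$ be independent copies of a bounded positive variable $A$, independent of $D$. Then $V=A_1+DA_2$ gives a representation, with $\Lambda(t)$ defined by $\mathbb Ee^{-\Lambda(t)A}=e^{-t}$.

The choices $A\equiv1$ and $A$ uniform on $(0,1)$ give inequivalent bounded representations. So boundedness alone does not suffice in (b) or (c). For the uniform choice, $p(v)=v/(1+v)$ on $(0,1)$, so every hypothesis of (a) holds except $a>0$. ∎

**Proposition 2.** Let $P(X=1)=1/2$, and let the odds of $W=1$ given $X=x$ be $2^x$. Let $P(T>t\mid X,W=w)=e^{-(1+w)t}$, with no censoring.

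Fix $\gamma>0$. Let $V$ given $(X,W=w)$ be gamma with shape $\gamma(1+w)$ and scale $1$, and put $\Lambda(t)=e^{t/\gamma}-1$. This reproduces the law above for every $\gamma$.

The odds of $W=1$ given $(V,X)$ equal $U:=k_\gamma2^XV^\gamma$, for a constant $k_\gamma>0$. Hence $P(W=1\mid U,X)=U/(1+U)$, and $U$ has a positive density on $(0,\infty)$ in both arms. Thus A1–A4 hold with $v_x(u)=(2^{-x}u/k_\gamma)^{1/\gamma}$.

The hazard ratio is $2^{-1/\gamma}$, which ranges over $(0,1)$. Also,
$$-\psi_1'(0)=\gamma^{-1}\,\mathbb E\,v_1(U)=\tfrac56+\tfrac34\,2^{-1/\gamma},$$
which is strictly increasing in $\gamma$. ∎

## D Proof of Theorem 4

Every stratum has probability at least $\eta^2$, and $P(C\ge\tau\mid X,W)\ge\eta$. The Kaplan–Meier error, weighted by the censoring survival function, is $O_P(n^{-1/2})$ in supremum norm, uniformly over distributions [24]. Hence $\hat J_{xw}$ is within $O_P(n^{-1/2})$ of the true curve, uniformly over $\mathcal K$. The true model is a candidate in the minimization, so the fitted curves satisfy the same bound.

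Write $\pi_x(du)=P(U\in du,X=x)$, $\pi=\pi_0+\pi_1$, and
$$f_x(s)=\int e^{-sv_x(u)}\pi_x(du),\qquad g_x(s)=\int u\,e^{-sv_x(u)}\pi_x(du).$$
Then $J_{x0}+J_{x1}=f_x\circ\Lambda_x$ and $J_{x1}=g_x\circ\Lambda_x$.

The parameter $\vartheta=(\pi_0,\pi_1,v_0,v_1)$ ranges over a compact set, under weak convergence of measures and uniform convergence of functions. The integrals above are jointly continuous in $(\vartheta,s)$.

### D.1 Uniform consistency

It suffices to show that if two sequences in $\mathcal K$ have $J$-curves whose uniform distance tends to zero, then so do their curves $\psi_x$. Passing to subsequences, assume $\vartheta_n\to\vartheta$ and $\tilde\vartheta_n\to\tilde\vartheta$. Evaluating at $t=0$ gives $f_x(0)=\tilde f_x(0)$.

For $s\in[0,1/\Gamma]$, choose $t_n$ with $\tilde\Lambda_{n,x}(t_n)=s$. Any limit point $s'$ of $\Lambda_{n,x}(t_n)$ satisfies $(f_x,g_x)(s')=(\tilde f_x,\tilde g_x)(s)$. So the two limit parameters, with baselines $f_x^{-1}\circ\tilde f_x$ and the identity, produce the same curves on $[0,1/\Gamma]$. The argument of B.1 gives $\tilde\pi_x=\pi_x$, and $\tilde v_x=c_xv_x$ $\pi$-almost everywhere.

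Now let $t_n\le\tau$ be arbitrary. Along a further subsequence, $\tilde\Lambda_{n,x}(t_n)\to s$ and $\Lambda_{n,x}(t_n)\to s'$. Then $f_x(s')=\tilde f_x(s)=f_x(c_xs)$, so $s'=c_xs$. Both $\psi_{n,x}(t_n)$ and $\tilde\psi_{n,x}(t_n)$ therefore converge to $\int e^{-s'v_x}d\pi$. This proves (i).

### D.2 Finitely many latent values

By D.1, the fitted atoms, masses and frailty values are consistent, up to the scale of each $v_x$. Fix an arm and drop its index. Rescale the fit so that its frailty at the first atom equals the true value. This changes neither the fitted curves nor $\hat\psi$.

Let $\xi=(m_k,u_k,v_k)_{k\le K}$ collect the masses, atoms and frailty values in this arm, with $v_1$ held fixed. With $e_k=e^{-sv_k}$,
$$f_\xi=\sum_k m_ke_k,\qquad g_\xi=\sum_k m_ku_ke_k.$$
Let $I$ be the range of the true curve $f_\xi\circ\Lambda$, a nondegenerate compact interval in $(0,\infty)$. The map
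$$\mathcal B(\xi)=\big(f_\xi(0),\ g_\xi\circ f_\xi^{-1}|_I\big)\in\mathbb R\times C(I)$$
is continuously differentiable. The functions $g_\xi\circ f_\xi^{-1}$ are Lipschitz near $I$, locally uniformly in $\xi$. The bound on the fitted curves therefore gives $\|\mathcal B(\hat\xi)-\mathcal B(\xi)\|=O_P(n^{-1/2})$.

We show that the derivative of $\mathcal B$ is injective. Use dots for derivatives in a direction in its kernel. Then $\sum_k\dot m_k=0$, and $\dot gf'-\dot fg'=0$ on an interval, hence everywhere. Put $a_k=m_kv_k$ and $\alpha_k(s)=(\dot m_k-sm_k\dot v_k)/a_k$. The identity becomes
$$\sum_{j,k}\big[a_ja_k\,\alpha_j(s)(u_j-u_k)+m_j\dot u_ja_k\big]e_je_k=0.$$

Exponentials with distinct rates are linearly independent over polynomials. The coefficient of $e_k^2$ gives $\dot u_k=0$. The coefficient of $e_je_k$ then gives $\alpha_j=\alpha_k$. So $\dot m_k/a_k$ and $\dot v_k/v_k$ do not depend on $k$. Since $\sum_k\dot m_k=0$ and $\dot v_1=0$, the direction is zero.

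The domain of $\mathcal B$ is finite-dimensional, so consistency and injectivity give $\hat\xi-\xi=O_P(n^{-1/2})$. Applying $f_{\hat\xi}^{-1}$ to the fitted survival curve gives the same uniform rate for $\hat\Lambda$. Since (1) is a smooth function of these quantities in the two arms, (ii) follows.

### D.3 Lower bound

Let $P_k$ be the Legendre polynomials on $[-1,1]$, and put
$$\varphi=\frac{P_{k+2}-P_k}{2(2k+3)}.$$
Then $\varphi(\pm1)=0$, $|\varphi'|=|P_{k+1}|/2\le1/2$, and $\varphi$ is orthogonal to polynomials of degree below $k$. Also,
$$\int|\varphi|\ge\Big|\int\varphi P_k\Big|=\frac1{(2k+1)(2k+3)}.$$

We construct two models, A and B. In both, $P(X=1)=1/2$, $\Lambda_x(t)=t/\tau$ and $C=\tau$. In arm 1 the frailty is $2+y$, with $y$ uniform on $[-1,1]$, and
$$U^A=\tfrac12+\tfrac14y,\qquad U^B=\tfrac12+\tfrac14\{y+\varphi(y)\}.$$
This defines increasing maps $v_1^A,v_1^B$ from $[1/4,3/4]$ onto $[1,3]$, with slopes in $[8/3,8]$. Extend them to $[\eta,1-\eta]$ with slope $1$. The density of $U$ in arm 1 lies in $[4/3,4]$.

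Put $\delta=e^{-v_1^A}-e^{-v_1^B}$, and choose $\sigma\in\{-1,1\}$ with $\sigma\int\delta\ge0$. In arm 0, both models use $v_0=v_1^A$ and the density $q\propto1+\frac\sigma2\operatorname{sign}\delta$ on $[1/4,3/4]$. Since $q\in[2/3,6]$, each treatment has probability at least $1/7$ given $U$. Thus both models lie in $\mathcal K$.

The area between two increasing graphs can be computed along either axis, so $\int|v_1^A-v_1^B|\,du=\frac14\int|\varphi|$. Therefore
$$|\psi_1^A(\tau)-\psi_1^B(\tau)|=\tfrac12\Big|\int\delta\, q\Big|\ge\tfrac13\int|\delta|\ge\frac{e^{-3}}{12(2k+1)(2k+3)}.$$

The observed laws differ only in arm 1. Up to constant factors, the differences in their event densities and censoring probabilities are
$$\int\varphi(y)(2+y)e^{-s(2+y)}dy\quad(0\le s\le1),\qquad\int\varphi(y)e^{-(2+y)}dy.$$
In each integral, the factor multiplying $\varphi$ has $k$-th derivative at most $k+3$ in absolute value. Taylor's theorem and orthogonality therefore bound the total variation distance for one observation by $O((k+3)/k!)$.

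Take $k=\lceil\log n\rceil$. The total variation distance for $n$ observations tends to zero, while the two targets differ by at least a constant times $(\log n)^{-2}$. Any estimator thus errs by at least half this gap, with probability at least $1/2-o(1)$, under one of the two models. This proves (iii). ∎
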